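\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[The minimal penalty for selecting frequencies]{The minimal penalty for selecting frequencies in non-Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y=f+\xi$ be observed in $\R^n$, with i.i.d.\ centered errors of variance $\sigma^2$, and let $f$ be estimated by penalized least squares among the spans of arbitrary sets of trigonometric vectors. For errors with exponential moments, Baraud (2010) showed that a penalty of Gaussian shape, with a large constant, can be used when the frequencies are at most of order $\sqrt n/\log n$. We ask what happens beyond this range. For models of dimension up to a small multiple of $n$, we find that the distribution of the errors matters only through $\sigma^2$ and
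\[
\ell=\limsup_{t\to\infty}\ \E\big[\xi_1^2\one\{|\xi_1|>t\}\big]\log t .
\]
If $K>1+4\ell/\sigma^2$, the penalty $K\sigma^2(D+2\sqrt{D\Delta}+2\Delta)$ of Birg\'e and Massart yields an oracle inequality for all collections of such models, on an event whose probability tends to one. If $K<1+4\ell/\sigma^2$, it does not. The Gaussian constant therefore survives exactly when $\ell=0$, and under four moments the oracle inequality holds for the risk itself. These results come from an optimal deviation bound: on a single event, the squared norms of the projections of $\xi$ on all these models obey the Chernoff bound of a $\chi^2$ variable with noncentrality $4\ell/\sigma^2$ per degree of freedom, up to a factor arbitrarily close to one.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Which question does this paper answer?}
Suppose that we observe
\begin{equation}\label{model}
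Y_i=f_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with independent centered errors of variance $\sigma^2$. Let $\phi_1,\dots,\phi_n$ be the trigonometric basis of $\R^n$. For $m\subset\{1,\dots,n\}$, write $S_m$ for the span of $\{\phi_j,\ j\in m\}$, $\Pi_m$ for the orthogonal projector onto $S_m$, and $\hat f_m=\Pi_mY$. Given a collection $\M$ of such sets and weights $\Delta_m\ge0$, put $\Sigma=\sum_{m\in\M}e^{-\Delta_m}$ and select
\begin{equation}\label{crit}
\hat m\in\operatorname*{argmin}_{m\in\M}\big\{|Y-\hat f_m|_2^2+\pen(m)\big\},
\end{equation}
where $\pen$ is nonnegative. When the errors are Gaussian, Birg\'e \& Massart (2001, 2007) proved an oracle inequality for
\begin{equation}\label{BM}
\pen(m)=K\sigma^2\big(|m|+2\sqrt{|m|\Delta_m}+2\Delta_m\big)
\end{equation}
as soon as $K>1$. The collection and the weights are arbitrary, so they can express any prior information on the spectrum, such as bands, harmonics or plain sparsity.

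Proposition~3 of Baraud (2010) extends this to errors which satisfy a Bernstein condition. It has two costs. The penalty exceeds $324\sigma^2(|m|+\Delta_m)$, and the frequencies must be at most of order $\sqrt n/\log n$. Does anything really change at $\sqrt n$, and for which errors does~\eqref{BM} work?

We show that nothing changes at $\sqrt n$, and that for i.i.d.\ errors the critical value of $K$ is
\[
K^*=1+\frac{4\ell}{\sigma^2},\qquad \ell=\limsup_{t\to\infty}\ \E\big[\xi_1^2\one\{|\xi_1|>t\}\big]\log t\in[0,+\infty].
\]
Thus $K^*=1$ as soon as $\E[\xi_1^2\log_+|\xi_1|]<\infty$, while some distributions with a finite variance admit no $K$ at all. The intermediate values of $\ell$ are reached by densities equivalent to $\ell/(2|x|^3\log^2|x|)$ at infinity. More generally, we determine the minimal penalty as a function of the ratio $\Delta_m/|m|$.

\subsection{Known bounds on $\chi^2$-type random variables}
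The penalty has to dominate the variables
\[
\chi_m^2=|\Pi_m\xi|_2^2
\]
simultaneously. When $\M$ contains $e^{\rho D}$ models of dimension $D$, one needs their quantiles at the level $e^{-x}$ with $x=\rho D$.

For subgaussian errors, Hsu, Kakade \& Zhang (2012) recover the Gaussian bound of Laurent \& Massart (2000), with the subgaussian parameter in place of the variance. The ratio of these two quantities can be arbitrarily large, even for bounded errors. Massart \& Rivoirard (2025) study penalties and their cut-off for Rademacher errors. Baraud (2000) only assumes a few moments, but allows only polynomially many models per dimension.

The sharp bounds which involve the variance have a limited range, because a unit vector of $S_m$ may have a coordinate of order $\sqrt{D/n}$. For bounded errors, the inequality of Klein \& Rio (2005) gives
\[
\chi_m\le(1+\tau)\sigma\sqrt D+\sigma\sqrt{2x}+O\big(\tau^{-1}x\sqrt{D/n}\big)
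\]
with probability at least $1-e^{-x}$. For $x=\rho D$, the last term is negligible only if $D=o(\sqrt n)$. The Gaussian zone in the inequalities of Spokoiny (2013), which hold under exponential moments, ends at the same place. Baraud (2010) and Spokoiny (2013) also give bounds on the event where $|\Pi_m\xi|_\infty$ is at most a constant. However, the maximum of $|\Pi_m\xi|_\infty$ over $|m|=D$ is at least of order $D/\sqrt n$, even for Gaussian errors, so these events cannot hold together for larger $D$.

To our knowledge, the constant $K^*=1$ for arbitrary collections in dimensions beyond $\sqrt n$ is new even for general bounded errors. The condition $\ell=0$ itself is not new. Lin \& Liu (2009), answering a question of Davis \& Mikosch (1999), showed that it suffices for the Gumbel limit of the maximum of the periodogram.

\subsection{From the tail of the errors to the minimal penalty}
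Here is an informal explanation of the term $4\ell$. Up to logarithmic factors, the errors which exceed $t$ can be encoded with $nt^{-2}$ bits. A collection of models of dimension $D$ somewhat larger than $nt^{-2}$ can therefore anticipate them at a negligible cost. These errors contribute a variance $\ell/\log t$ to each Fourier coefficient. Hence they shift $D$ of the coefficients by about $\sqrt{2(\ell/\log t)\log(n/D)}\approx2\sqrt\ell$.

The main work is to show that the other errors behave like Gaussian ones. We linearize $e^{\lambda\chi_m^2}$ by a truncated Gaussian integral, as in Spokoiny (2013, Lemma~C.1). This leads to linear forms $\ip\theta\xi$ with $\theta\in S_m$, whose Laplace transforms are nearly Gaussian if $\theta$ has no large coordinates. We do not try to exclude such peaks. We cut them off, and prove that their correlation with the errors is negligible for \emph{all} the models at once (Proposition~\ref{peaks}).

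The peaks are located by Maurey's empirical method (see Pisier, 1981). Applying it level by level is an idea that we borrow from the work of Bourgain (2014) and Haviv \& Regev (2017) on restricted isometries, which follows Rudelson \& Vershynin (2008). A splitting into a clipped part and layers also appears, for basis pursuit, in the preprint arXiv:2612.44452.

\subsection{Plan of the paper and notations}
Section~\ref{s:dev} states the deviation bound and its optimality. Section~\ref{s:trig} gives the consequences for trigonometric polynomials, and Section~\ref{s:gen} the general selection theorem. The proofs are in Section~\ref{s:proofs}.

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms of $\R^n$, $|m|$ for the cardinality of $m$, and $\phi_{j,i}$ for the $i$th coordinate of $\phi_j$. The variables $g,g'$ are independent and standard Gaussian.

\section{A deviation bound for models of nearly full dimension}\label{s:dev}

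\begin{Ass}\label{a:noise}
The $\xi_i$ are independent. Their distributions belong to a set $\PP$, not depending on $n$, of centered distributions with variances at most $\sigma^2$, where $\sigma>0$.
\end{Ass}

We set
\[
\eta(t)=\sup_{P\in\PP}\int_{|x|>t}x^2\,dP(x),\qquad \ell=\limsup_{t\to\infty}\eta(t)\log t .
\]
By the \emph{i.i.d.\ case} we mean that $\PP$ consists of one distribution, with variance $\sigma^2$.

\begin{Ass}\label{a:basis}
The vectors $\phi_1,\dots,\phi_n$ form an orthonormal basis of $\R^n$ and satisfy $|\phi_j|_\infty\le\Phi/\sqrt n$, where $\Phi\ge1$ does not depend on $n$.
\end{Ass}

Both assumptions are in force throughout. We call the basis \emph{balanced} if all its vectors, with at most two exceptions, satisfy
\begin{equation}\label{balanced}
\frac1n\sum_{i=1}^n\exp\big(u\sqrt n\,\phi_{j,i}\big)\le e^{u^2/2},\qquad\forall u\in\R .
\end{equation}
The Walsh basis is clearly balanced. So is the trigonometric basis, by Lemma~\ref{l:trig} below.

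Our benchmark is a sum of independent copies of $(2\sqrt\ell+\sigma g)^2$. For $\ell<\infty$, $0<\lambda<1/(2\sigma^2)$ and $\rho\ge0$, let
\begin{align*}
\psi_\ell(\lambda)&=\log\E e^{\lambda(2\sqrt\ell+\sigma g)^2}=-\frac12\log(1-2\lambda\sigma^2)+\frac{4\ell\lambda}{1-2\lambda\sigma^2},\\
Q_\ell(\rho)&=\inf_\lambda\frac{\psi_\ell(\lambda)+\rho}{\lambda},
\end{align*}
and put $Q_\infty=+\infty$. The function $Q_\ell(\rho)$ is concave and nondecreasing in $(\ell,\rho)$. The map $\lambda\mapsto\lambda\psi_\ell'(\lambda)-\psi_\ell(\lambda)$ increases from $0$ to $+\infty$, and
\begin{equation}\label{param}
Q_\ell(\rho)=\frac{\psi_\ell(\lambda)+\rho}\lambda=\psi_\ell'(\lambda)\quad\text{when}\quad\rho=\lambda\psi_\ell'(\lambda)-\psi_\ell(\lambda).
\end{equation}
From $\psi_\ell(\lambda)\le(\sigma^2+4\ell)\lambda+\sigma^2(\sigma^2+8\ell)\lambda^2/(1-2\lambda\sigma^2)$ we get the classical bounds
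\begin{equation}\label{Qbound}
Q_\ell(0)=\sigma^2+4\ell,\qquad Q_\ell(\rho)-Q_\ell(0)\le2\sigma\sqrt{(\sigma^2+8\ell)\rho}+2\sigma^2\rho .
\end{equation}
Finally, let
\[
\ell_*=\ell\ \text{ in the i.i.d.\ case with a balanced basis},\qquad\ell_*=2\Phi^2\ell\ \text{ otherwise}.
\]

\begin{thm}\label{t:upper}
Assume that $\ell<\infty$ and let $K>1$. There exist $\delta>0$ and a sequence $\pi_n\to0$, depending only on $K,\Phi,\sigma$ and $\PP$, and an event $\Omega$ with $\P(\Omega^c)\le\pi_n$, such that
\begin{equation}\label{main}
\P\Big[\Big\{\chi_m^2>K|m|\,Q_{\ell_*}\Big(\frac x{|m|}\Big)\Big\}\cap\Omega\Big]\le e^{-x}
\end{equation}
for all $x\ge0$ and all $m$ with $1\le|m|\le\delta n$. If the fourth moments are bounded over $\PP$, one can take $\pi_n=O(1/n)$.
\end{thm}

The event $\Omega$ depends neither on $m$ nor on $x$, so~\eqref{main} can be summed over any collection. When $\ell=0$, the threshold is at most $K\sigma^2(|m|+2\sqrt{|m|x}+2x)$, whether or not the basis is balanced.

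\subsection{Optimality of the bound}
\begin{thm}\label{t:lower}
Consider the i.i.d.\ case, with $\ell\in[0,+\infty]$, and any sequence of bases satisfying Assumption~\ref{a:basis}. Let $\rho>0$ and $q<Q_\ell(\rho)$. There are arbitrarily small $\delta>0$ with the following property. For $D=\lfloor\delta n\rfloor$, there exist deterministic collections $\M_n$ of at most $e^{\rho D}$ sets of cardinality $D$ such that
\[
\P\Big[\max_{m\in\M_n}\chi_m^2>qD\Big]\longrightarrow1 .
\]
\end{thm}

For a balanced basis, the two theorems match at every $\rho>0$. As $n\to\infty$ and then $\delta\to0$, the largest value of $\chi^2_m/D$ that a collection of $e^{\rho D}$ models can reach has upper limit exactly $Q_\ell(\rho)$.

\subsection{Two counter-examples}
\emph{The event $\Omega$ cannot be omitted.} Take Laplace errors and let $m$ consist of $D$ cosines. The unit vector $u=\Pi_me_n/|\Pi_me_n|_2$, where $e_n=(0,\dots,0,1)$, has last coordinate $\sqrt{2D/n}$. Since $\chi_m\ge|\ip u\xi|$, symmetry gives, for every $q>0$,
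\[
\P(\chi_m^2>qD)\ge\tfrac12\P\big(|\xi_n|>\sqrt{qn/2}\big)=\tfrac12e^{-\sqrt{qn}/\sigma}.
\]
This is much larger than $e^{-D}$ when $D/\sqrt n\to\infty$.

\emph{The number $\delta$ must depend on the distribution, even for bounded errors.} Let $\sigma=1$, $K>1$, $0<\delta<\P(g^2>2K)$ and $D=\lfloor\delta n\rfloor$, and choose $\rho>0$ with $Q_0(\rho)<2$. Let the errors be symmetric with three values, and so often equal to $0$ that their entropy is below $\rho\delta/4$. With probability tending to one, $\xi$ lies in a fixed set of at most $e^{\rho D/2}$ vectors. Attach to each of these the indices of its $D$ largest coefficients in absolute value. By Lemma~\ref{l:clt} below, the resulting collection satisfies $\max_m\chi_m^2>2KD$ with probability tending to one. This contradicts~\eqref{main} with $x=\rho D$.

\section{Applications to the selection of trigonometric polynomials}\label{s:trig}

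In this section the basis consists of the constant vector with coordinates $1/\sqrt n$, of the vectors
\[
\sqrt{2/n}\,\big(\cos(2\pi ji/n)\big)_{1\le i\le n},\qquad\sqrt{2/n}\,\big(\sin(2\pi ji/n)\big)_{1\le i\le n},\qquad1\le j<n/2,
\]
and of $((-1)^i/\sqrt n)_{1\le i\le n}$ when $n$ is even. We compare the estimator selected by~\eqref{crit} with
\[
\mathcal R(f)=\inf_{m\in\M}\Big\{\E|f-\hat f_m|_2^2+\pen(m)\Big\}+\sigma^2\Sigma .
\]

\subsection{Errors with four moments}
\begin{prop}\label{p:four}
Assume that $\E\xi_i^4\le M$ for all $i$, and let $K>1$. There exist $\delta>0$ and $R$, depending only on $K,\sigma$ and $M$, with the following property. If $|m|\le\delta n$ for all $m\in\M$ and the penalty is at least~\eqref{BM}, then
\[
\E|f-\hat f_{\hat m}|_2^2\le C(K)\,\mathcal R(f)+R,\qquad\forall f\in\R^n,
\]
where $C(K)$ depends only on $K$. When $K$ exceeds some $K_0(\sigma,M)$, the condition $|m|\le\delta n$ can be dropped.
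\end{prop}

Compared with Proposition~3 of Baraud (2010), all the frequencies are allowed, four moments replace the exponential ones, and the constant in the penalty is the Gaussian one. On the other hand, his remainder is explicit, whereas we have not computed $\delta$ and $R$.

\subsection{Errors with a finite variance}
Consider the i.i.d.\ case and a penalty of the form
\begin{equation}\label{profile}
\pen(m)=|m|\,\mathfrak p\big(\Delta_m/|m|\big),\qquad\pen(\varnothing)=0,
\end{equation}
for some positive function $\mathfrak p$. We call it \emph{valid} if there exist $\delta,C>0$ and events $\Omega_n$ with $\P(\Omega_n)\to1$ such that
\[
\E\big[|f-\hat f_{\hat m}|_2^2\one_{\Omega_n}\big]\le C\,\mathcal R(f)
\]
for all $n$, all $f$, all collections of sets of cardinality at most $\delta n$ and all weights. The penalties below are understood to vanish at $m=\varnothing$.

\begin{prop}\label{p:crit}
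In the i.i.d.\ case, the following holds.
\begin{enumerate}
\item The penalty~\eqref{BM} is valid if $K>1+4\ell/\sigma^2$ and is not valid if $0<K<1+4\ell/\sigma^2$.
\item Let $B>2\sigma^2$. The penalty $A|m|+B\Delta_m$ is valid if $A>A^*$ and is not valid if $0<A<A^*$, where
\[
A^*=\frac B2\log\frac B{B-2\sigma^2}+\frac{4\ell B}{B-2\sigma^2}.
\]
\end{enumerate}
\end{prop}

Below these thresholds, the loss can be of order $n$ while $\mathcal R(f)$ stays bounded. We make no claim in the cases of equality.

\section{The result for general bounded bases}\label{s:gen}

We return to an arbitrary sequence of bases satisfying Assumption~\ref{a:basis}, and keep the definitions of $\mathcal R(f)$ and of validity.

\begin{thm}\label{t:select}
\emph{(i)} Assume that $\ell<\infty$ and let $K>1$. There exist $\delta$, $\pi_n$ and $\Omega$ as in Theorem~\ref{t:upper} such that, for all collections and weights, the conditions
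\[
\pen(m)\ge K|m|\,Q_{\ell_*}\Big(\frac{\Delta_m}{|m|}\Big)\ \text{ if }1\le|m|\le\delta n,\qquad\pen(m)\ge K\sigma^2n\ \text{ if }|m|>\delta n
\]
imply
\[
\E\big[|f-\hat f_{\hat m}|_2^2\one_\Omega\big]\le C(K)\,\mathcal R(f),\qquad\forall f\in\R^n.
\]
If the fourth moments are bounded over $\PP$, the indicator can be removed by adding to the right-hand side a constant which depends only on $K,\Phi,\sigma$ and $\PP$.

\emph{(ii)} In the i.i.d.\ case, let the penalty be~\eqref{profile}, with $\mathfrak p(\rho)<Q_\ell(\rho)$ for some $\rho>0$. For arbitrarily small $\delta>0$, there exist collections of sets of cardinality at most $\delta n$ and weights such that, for $f=0$,
\[
\mathcal R(f)\le2\sigma^2\qquad\text{and}\qquad\P\Big[|f-\hat f_{\hat m}|_2^2>\mathfrak p(\rho)\lfloor\delta n\rfloor\Big]\longrightarrow1 .
\]
\end{thm}

For i.i.d.\ errors and a balanced basis, the minimal penalty is thus $|m|Q_\ell(\Delta_m/|m|)$. For other bases, the critical constant in~\eqref{BM} lies between $1+4\ell/\sigma^2$ and $1+8\Phi^2\ell/\sigma^2$. This is enough to identify the exact tail conditions.

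\begin{cor}\label{c:iff}
In the i.i.d.\ case, for any sequence of bases satisfying Assumption~\ref{a:basis}, the penalty~\eqref{BM} is valid for every $K>1$ if and only if $\ell=0$. It is valid for some $K$ if and only if $\ell<\infty$.
\end{cor}

\section{Proofs}\label{s:proofs}

Replacing $\xi$ by $\xi/\sigma$ divides $\ell$ and $Q_\ell$ by $\sigma^2$, so we assume from now on that $\sigma=1$. The letter $C$ denotes numerical constants.

We use Theorem~1.1 of Klein \& Rio (2005). Let $Z=\sup_s\sum_iX_{i,s}$, where $s$ runs over a countable set and the families $(X_{i,s})_s$, $i=1,\dots,n$, are independent and centered, with $|X_{i,s}|\le b$ and $\sum_i\E X_{i,s}^2\le w^2$. The theorem states that $\P(Z\ge\E Z+y)\le\exp[-y^2/(2w^2+4b\E Z+3by)]$ for $y>0$. Hence, for $\tau\in(0,1]$ and $x\ge0$,
\begin{equation}\label{KR}
\P\big[Z>(1+\tau)\E Z+w\sqrt{2x}+4bx/\tau\big]\le e^{-x}.
\end{equation}
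All our suprema reduce to countable ones by continuity.

\subsection{The largest coefficients of a random vector}
For $1\le D\le n$ and $y\in\R^n$, let
\[
\|y\|_D=\max_{|m|=D}\frac{|\Pi_my|_2}{\sqrt D},\qquad L_D=2+\log\frac nD .
\]
The norm $\|y\|_D$ is the quadratic mean of the $D$ largest $|\ip{\phi_j}y|$. It is nonincreasing in $D$ and at most $\Phi|y|_1/\sqrt n$. Note also that $DL_D\ge\log n$, since $DL_D$ increases with $D$.

We can write $\|y\|_D$ as a supremum of $\ip uy$ over vectors with $|u|_2\le1/\sqrt D$ and $|u|_\infty\le\Phi/\sqrt n$. So if $X$ has independent centered coordinates, bounded by $B$ and with variances at most $v$, then~\eqref{KR} gives
\begin{equation}\label{KRnorm}
\P\Big[\|X\|_D>(1+\tau)\E\|X\|_D+\sqrt{\frac{2vx}D}+\frac{4\Phi Bx}{\tau\sqrt n}\Big]\le e^{-x}.
\end{equation}

\begin{lem}\label{l:top}
Let $X$ have independent centered coordinates, with $\E|X|_2^2\le nv$. Then $\E\|X\|_D\le2\Phi\sqrt{vL_D}$. If the coordinates are i.i.d.\ and the basis is balanced, then $\E\|X\|_D\le\sqrt{2vL_D}+\sqrt{2v}$.
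\end{lem}

\begin{proof}
Write $y_j=\ip{\phi_j}X$. Suppose that a random variable $V\ge0$ and a set $J$ of indices satisfy
\begin{equation}\label{selfnorm}
\E\exp\big(uy_j-u^2V/2\big)\le1,\qquad\forall u\in\R,\ \forall j\in J.
\end{equation}
Fix $u>0$ and let $W_j=(u|y_j|-u^2V/2-\log(n/D))_+$. Then $\P(W_j>w)\le2(D/n)e^{-w}$ for $w\ge0$, so $\E\sum_{j\in J}W_j^2\le4D$. For $|m|=D$,
\[
\Big(\frac1D\sum_{j\in m\cap J}y_j^2\Big)^{1/2}\le\frac{uV}2+\frac{\log(n/D)}u+\frac1u\Big(\frac1D\sum_{j\in J}W_j^2\Big)^{1/2}.
\]
The right-hand side does not depend on $m$. Its expectation is at most $u\E V/2+L_D/u$, whose infimum over $u$ is $\sqrt{2L_D\E V}$.

Since $e^{z-z^2/2}\le1+z+z^2/2$ on $\R$, any centered variable $z$ satisfies $\E e^{z-z^2/2}\le e^{\E z^2/2}$. We apply this to each $z=u\phi_{j,i}X_i$ and obtain~\eqref{selfnorm} for all $j$, with $V=\Phi^2(|X|_2^2+\E|X|_2^2)/n$. This proves the first bound.

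If the $X_i$ are i.i.d.\ and $\phi_j$ satisfies~\eqref{balanced}, the inequality between the geometric and arithmetic means gives
\[
\prod_{i=1}^n\E e^{u\phi_{j,i}X_1-u^2X_1^2/(2n)}\le\Big(\E\,\frac1n\sum_{i=1}^ne^{u\phi_{j,i}X_1-u^2X_1^2/(2n)}\Big)^n\le1 .
\]
This is~\eqref{selfnorm} with $V=|X|_2^2/n$. The exceptional indices add at most $\sqrt{2v}$ to $\E\|X\|_D$, because there are at most two of them and $\E y_j^2\le v$.
\end{proof}

\subsection{Control of the peaks}
For $a>0$, let $s_a(y)=\operatorname{sign}(y)(|y|-a)_+$. Such functions act on vectors coordinate by coordinate. Let $\Theta(D,r)$ be the set of all $\theta\in\bigcup_{|m|\le D}S_m$ with $|\theta|_2\le r$.

\begin{prop}\label{peaks}
Let $0<a\le1$, $1\le D\le n$ and $r\ge\sqrt D$, and assume that $\gamma=a^{-1}\Phi\sqrt{D/n}\le1$. Let $\zeta$ have independent centered coordinates with $\E\zeta_i^2\le1$ and $|\zeta_i|\le1/a$, and put
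\[
W=\sup_{\theta\in\Theta(D,r)}\ip{s_a(\theta)}\zeta .
\]
Then $W=0$ if $r\gamma\le1$, and in all cases
\[
\E W\le C\gamma r^2L_D^2,\qquad\P\big[W>C\sqrt\gamma\,r^2L_D^2\big]\le e^{-r}.
\]
\end{prop}

\begin{proof}
Write $\Theta=\Theta(D,r)$ and $L=L_D$. Every $\theta\in\Theta$ satisfies $\sum_j|\ip\theta{\phi_j}|\le r\sqrt D$, hence
\[
|\theta|_\infty\le A:=r\Phi\sqrt{D/n}=r\gamma a .
\]
This settles the case $r\gamma\le1$, and we now assume that $r\gamma>1$.

Let $a_k=2^ka$ and $h_k=s_{a_k}-s_{2a_k}$. The function $h_k$ is $1$-Lipschitz, is bounded by $a_k$ and vanishes on $[-a_k,a_k]$. On $[-A,A]$, the function $s_a$ is the sum of the $h_k$ over those $k\ge0$ for which $a_k<A$. Fix such a $k$ and set
\[
q=(A/a_k)^2=4^{-k}r^2\gamma^2,\qquad\Lambda=2L+2k .
\]
Since $A\le r$ and $r^2\gamma^2\ge D^2/n$, we have
\begin{equation}\label{q}
1<q\le r^2/a_k^2,\qquad n/q\le4^k(n/D)^2\le e^{\Lambda-4}.
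\end{equation}

\emph{Step 1: the support of $h_k(\theta)$ has few possible locations.}
Each $\theta\in\Theta$ is the mean of a random vector with values in $\{0\}\cup\{\pm r\sqrt D\phi_j,\ 1\le j\le n\}$. The coordinates of this vector are bounded by $A$. Let $\theta'$ be the average of $N=\lceil32q\Lambda\rceil$ independent copies of it. By Hoeffding's inequality and~\eqref{q},
\[
\P\big(|\theta_i'-\theta_i|>a_k/4\big)\le2e^{-N/(32q)}\le q/n .
\]
So there is a realization of $\theta'$ for which $E(\theta)=\{i:|\theta_i'-\theta_i|>a_k/4\}$ has at most $q$ elements. Fix one and let $J(\theta)=\{i:|\theta_i'|>a_k/2\}$.

The vector $h_k(\theta)$ vanishes outside $J(\theta)\cup E(\theta)$. On $J(\theta)\setminus E(\theta)$ we have $|\theta_i|>a_k/4$, so
\[
|J(\theta)|\le16r^2/a_k^2+q\le17r^2/a_k^2 .
\]
The set $J(\theta)$ is determined by $\theta'$. By~\eqref{q}, the family $\mathcal J=\{J(\theta),\ \theta\in\Theta\}$ therefore satisfies
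\[
|\mathcal J|\le\binom{2n+N}N\le\big(e(1+n/q)\big)^N\le e^{N\Lambda}\le e^H,\qquad H=33q\Lambda^2 .
\]
Since $|h_k(\theta_i)\zeta_i|\le2^k$, we obtain
\begin{equation}\label{layer}
\sup_{\theta\in\Theta}\ip{h_k(\theta)}\zeta\le2^kq+\max_{J\in\mathcal J}Z_J,\qquad Z_J=\sup_{\theta\in\Theta}\sum_{i\in J}h_k(\theta_i)\zeta_i .
\end{equation}

\emph{Step 2: a fixed location.}
Let $\epsilon_i$ be independent random signs. The contraction principle (Ledoux \& Talagrand, 1991, Theorem~4.12) states that $\E\sup_y|\sum_i\epsilon_i\varphi_i(y_i)|\le2\E\sup_y|\sum_i\epsilon_iy_i|$ when the $\varphi_i$ are $1$-Lipschitz and vanish at $0$. We symmetrize and apply it conditionally on $\zeta$, with $y_i=\zeta_i\theta_i$ and $\varphi_i(y)=\zeta_ih_k(y/\zeta_i)$, omitting the indices where $\zeta_i=0$. By Lemma~\ref{l:top} with $v=|J|/n$, we get for $J\in\mathcal J$
\[
\E Z_J\le4r\sqrt D\ \E\big\|(\epsilon_i\zeta_i\one_{i\in J})_i\big\|_D\le8A\sqrt{|J|L}\le Cr\sqrt{qL}.
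\]

\emph{Step 3: summation.}
We apply~\eqref{KR} to each $Z_J$ with $\tau=1$, $w=r$ and $b=2^k$, take a union bound over $\mathcal J$ and integrate. With~\eqref{layer}, this gives
\[
\E\sup_{\theta\in\Theta}\ip{h_k(\theta)}\zeta\le C\big(r\sqrt H+2^kH\big)\le C2^{-k}r^2\big(\gamma\Lambda+\gamma^2\Lambda^2\big).
\]
As $\gamma\le1$ and $\sum_k2^{-k}(2L+2k)^2\le CL^2$, the bound on $\E W$ follows.

Finally, we apply~\eqref{KR} to $W$ with $\tau=1$, $w=r$, $b=r\gamma$ and $x=r$. With probability at least $1-e^{-r}$, we get $W\le2\E W+\sqrt2\,r^{3/2}+4\gamma r^2$. Since $r\gamma>1$, we have $r^{3/2}\le\sqrt\gamma\,r^2$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}
Write $Q=Q_{\ell_*}$, $\psi=\psi_{\ell_*}$ and $z=2\sqrt{\ell_*}$. Using~\eqref{Qbound}, choose $\eps\in(0,1)$ and then $\alpha\in(0,1/2)$ such that
\begin{equation}\label{choice}
(1+\eps)^2\,Q(3\eps)/Q(0)\le K,\qquad\sqrt{2\ell_*/\alpha}<z+\eps/4 .
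\end{equation}
Below, $c$ denotes positive constants depending only on $K,\Phi$ and $\PP$. We shall decrease $\delta\le1/2$ finitely many times, each time to ensure a property which holds when $n/D$ is large enough. We may also assume that $n$ is large, since otherwise $\Omega=\varnothing$ and $\pi_n=1$ will do.

\emph{Step 1: definition of $\Omega$.}
Let $\mathcal D$ be the set of the integers $D=2^k\le\delta n$, $k\ge0$. For $D\in\mathcal D$, put
\[
L=L_D,\qquad t=(n/D)^\alpha,\qquad a=\frac\eps{2t},\qquad r=L\sqrt{2D}.
\]
For small $\delta$ we have $t\ge2$, $z+\eps\le L/4$ and $1-4/L^2\ge e^{-\eps}$. Let $\mu_i=\E[\xi_i\mid|\xi_i|\le t]$ and write $\xi=\zeta+\beta$, where
\[
\zeta_i=(\xi_i-\mu_i)\one\{|\xi_i|\le t\},\qquad\beta_i=\xi_i\one\{|\xi_i|>t\}+\mu_i\one\{|\xi_i|\le t\}.
\]
Both vectors depend on $D$ and have independent centered coordinates. Conditionally on $\beta$, the $\zeta_i$ are still independent and centered. They are bounded by $2t$, and their conditional variances are at most $\E[\xi_i^2\mid|\xi_i|\le t]\le\E\xi_i^2\le1$. Moreover $|\mu_i|\le4\eta(t)/(3t)$ and $\eta(t)\le1$, so
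\[
\E\beta_i^2\le v_D:=\eta(t)(1+2t^{-2}).
\]
We define $\Omega$ as the event on which, for all $D\in\mathcal D$,
\[
\text{(a)}\ \sup_{\theta\in\Theta(2D,r)}\ip{s_a(\theta)}\zeta\le\eps D,\qquad\text{(b)}\ \|\zeta\|_D\le L/4,\qquad\text{(c)}\ \|\beta\|_D\le z+\eps .
\]

\emph{Step 2: probability of $\Omega$.}
Note that $|\mathcal D|=O(\log n)$.

(a) We use Proposition~\ref{peaks} with $2D$ in place of $D$, so that
\[
\gamma=2\sqrt2\,\Phi\eps^{-1}(D/n)^{1/2-\alpha}.
\]
For small $\delta$, we have $\gamma\le1$ and $C\sqrt\gamma\,r^2L_{2D}^2\le2C\sqrt\gamma\,L^4D\le\eps D$. Hence (a) always holds if $r\gamma\le1$. Otherwise it fails with probability at most $e^{-r}$, where $r\ge\max(\sqrt D,1/\gamma)\ge cn^{(1-2\alpha)/4}$. The sum of these probabilities over $\mathcal D$ is $o(1/n)$.

(b) We use Lemma~\ref{l:top} and~\eqref{KRnorm} with $\tau=1$ and $x=2\log n\le2DL$. With probability at least $1-n^{-2}$,
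\[
\|\zeta\|_D\le(4\Phi+2)\sqrt L+16\Phi n^{\alpha-1/2}\log n .
\]
This is at most $L/4$ for small $\delta$ and large $n$.

(c) Let $T\ge n^\alpha$ be a level which does not depend on $D$. Write $\beta=\beta'+\beta''$, where $\beta_i'$ and $\beta_i''$ are obtained by centering $\beta_i\one\{|\xi_i|\le T\}$ and $\xi_i\one\{|\xi_i|>T\}$. The vector $\beta''$ does not depend on $D$. The $\beta_i'$ are bounded by $2T$, have variances at most $v_D$, and are i.i.d.\ when the $\xi_i$ are.

Since $L=2+\alpha^{-1}\log t$, the upper limit of $v_DL$ as $n/D\to\infty$ is $\ell/\alpha$. In both cases of the definition of $\ell_*$, Lemma~\ref{l:top} and~\eqref{choice} then give $\E\|\beta'\|_D\le z+\eps/4$ for small $\delta$. By~\eqref{KRnorm} with a small fixed $\tau$,
\begin{equation}\label{mid}
\P\big[\|\beta'\|_D>z+\eps/2\big]\le\exp\Big[-c\min\Big(\frac D{v_D},\frac{\sqrt n}T\Big)\Big].
\end{equation}
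It remains to sum~\eqref{mid} over $\mathcal D$ and to bound the probability that $\Phi|\beta''|_1/\sqrt n>\eps/2$.

In general, take $T=\sqrt n(\log n)^{-3/4}$. As $D/v_D\ge cDL\ge c\log n$, the sum of~\eqref{mid} tends to $0$. Besides,
\[
\E|\beta''|_1/\sqrt n\le2\sqrt n\,\eta(T)/T=O\big((\log n)^{-1/4}\big),
\]
and Markov's inequality shows that one can take $\pi_n\to0$.

If the fourth moments are at most $M$, take $T=\sqrt n(\log n)^{-2}$. Now $\eta(t)\le Mt^{-2}$, so $D/v_D\ge cDt^2\ge cn^{2\alpha}$ and the sum of~\eqref{mid} is $o(1/n)$. Outside an event of probability
\[
(nM/T^4)^2+M(4\Phi/\eps)^4/n=O(1/n),
\]
at most one $|\xi_i|$ exceeds $T$ and none exceeds $\eps\sqrt n/(4\Phi)$. In that case $\Phi|\beta''|_1/\sqrt n\le\eps/4+\Phi\sqrt nM/T^3\le\eps/2$. Hence one can take $\pi_n=O(1/n)$.

\emph{Step 3: the Laplace transform on $\Omega$.}
Let $d=|m|\in[1,\delta n]$ and let $D\in\mathcal D$ satisfy $D\le d<2D$. Fix $\lambda\in(0,1/2)$ and put $u=2\lambda/(1+\eps)<1$. Let $G$ be a standard Gaussian vector of $S_m$, independent of $\xi$, and let $\theta=\sqrt u\,G$.

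On $\Omega$, (b) and (c) give $\chi_m\le\sqrt{2D}\,\|\xi\|_D\le r/2$. By a shift of the Gaussian measure,
\begin{align}
\E_G\big[e^{\ip\theta\xi}\one\{|\theta|_2\le r\}\big]&=e^{u\chi_m^2/2}\,\P_G\big(|\sqrt u\,G+u\Pi_m\xi|_2\le r\big)\nonumber\\
&\ge e^{u\chi_m^2/2}\,\P\big(|G|_2\le r/2\big)\ \ge\ e^{u\chi_m^2/2-\eps},\label{shift}
\end{align}
where we used $\P(|G|_2>r/2)\le4d/r^2\le4/L^2$.

Let $\bar\theta=\theta-s_a(\theta)$, so that $|\bar\theta_i|\le\min(a,|\theta_i|)$. On $\Omega\cap\{|\theta|_2\le r\}$, (a) gives
\begin{equation}\label{clip}
\ip\theta\xi\le\eps d+\ip\theta\beta+\ip{\bar\theta}\zeta .
\end{equation}
We have $|\bar\theta_i\zeta_i|\le\eps$, and $e^y\le1+y+(1+\eps)y^2/2$ for $|y|\le\eps$. Therefore
\[
\E\big[e^{\ip{\bar\theta}\zeta}\mid\beta,G\big]\le e^{(1+\eps)|\theta|_2^2/2}=e^{\lambda|G|_2^2}.
\]
We combine this with~\eqref{shift} and~\eqref{clip}. Of the conditions defining $\Omega$, we then keep only the event $\Omega'=\{\|\beta\|_D\le z+\eps\}$, which is determined by $\beta$. This yields
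\begin{align*}
\E\big[e^{\lambda\chi_m^2/(1+\eps)}\one_\Omega\big]&\le e^{2\eps d}\,\E\big[e^{\sqrt u\ip G\beta+\lambda|G|_2^2}\one_{\Omega'}\big]\\
&=e^{2\eps d}(1-2\lambda)^{-d/2}\,\E\Big[\exp\Big(\frac{u|\Pi_m\beta|_2^2}{2(1-2\lambda)}\Big)\one_{\Omega'}\Big]\\
&\le e^{2\eps d}\big(\E e^{\lambda(z+\eps+g)^2}\big)^d,
\end{align*}
since $u\le2\lambda$ and $|\Pi_m\beta|_2^2\le d(z+\eps)^2$ on $\Omega'$. We replace $\lambda$ by $\lambda/(1+\eps)$ and use $(y+\eps)^2\le(1+\eps)(y^2+\eps)$ to get
\[
\E\big[e^{\lambda\chi_m^2/(1+\eps)^2}\one_\Omega\big]\le e^{d(\psi(\lambda)+3\eps)},\qquad\forall\lambda\in(0,1/2).
\]
By Markov's inequality and optimization in $\lambda$,
\[
\P\big[\{\chi_m^2>(1+\eps)^2d\,Q(x/d+3\eps)\}\cap\Omega\big]\le e^{-x}.
\]
As $Q$ is concave and nondecreasing,
\[
Q(\rho+3\eps)\le Q(\rho)+Q(3\eps)-Q(0)\le Q(\rho)\,Q(3\eps)/Q(0),
\]
and~\eqref{main} follows from~\eqref{choice}.\qed

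\subsection{Proof of Theorem~\ref{t:lower}}
The next lemma is a variant of a result of Freedman \& Lane (1980).

\begin{lem}\label{l:clt}
Let $(U_i,V_i)$ be i.i.d.\ centered and square integrable pairs, whose distribution does not depend on $n$. The empirical distribution of the $n$ points $(\ip{\phi_j}U,\ip{\phi_j}V)$ converges weakly, in probability, to the centered Gaussian distribution with the covariance matrix of $(U_1,V_1)$.
\end{lem}

\begin{proof}
Take any sequences $j_n\ne j_n'$. By Assumption~\ref{a:basis} and Lindeberg's theorem, the two corresponding points converge jointly to two independent copies of this Gaussian vector. So the values of a bounded continuous function at the $n$ points have means which converge uniformly to its Gaussian mean, and pairwise covariances which tend uniformly to $0$. We conclude by Chebyshev's inequality.
\end{proof}

By continuity and monotonicity, we can choose $\rho_0\in(0,\rho)$ and a finite $\ell_0$ with $Q_{\ell_0}(\rho_0)>q$, where $\ell_0=0$ if $\ell=0$ and $0<\ell_0<\ell$ otherwise. Put $z=2\sqrt{\ell_0}$ and $\tau=(\rho-\rho_0)/4$, and let $\mu$ be the distribution of $z+g$.

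Let $\lambda$ be associated with $(\ell_0,\rho_0)$ by~\eqref{param}, and let $\nu$ be the probability proportional to $e^{\lambda y^2}\mu(dy)$. Its relative entropy with respect to $\mu$ is $\rho_0$, and its second moment is $Q_{\ell_0}(\rho_0)>q$. So we can partition $\R$ into finitely many nondegenerate intervals $I_k$ such that, with $\mu_k=\mu(I_k)$ and $\nu_k=\nu(I_k)$,
\begin{equation}\label{types}
\sum_k\nu_k\inf_{y\in I_k}y^2>q,\qquad\sum_k\nu_k\log\frac{\nu_k}{\mu_k}\le\rho_0 .
\end{equation}
For a set $F$ of indices, write $F_k=\{j\in F:\ip{\phi_j}\xi\in I_k\}$.

\emph{Step 1: a short list of sets of shifted coefficients.}
We claim that, for arbitrarily small $\delta$ and $D=\lfloor\delta n\rfloor$, there are deterministic families $\mathcal F_n$ of at most $e^{\tau D}$ sets such that, with probability tending to one, some $F\in\mathcal F_n$ satisfies
\begin{equation}\label{good}
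|F_k|-D\ge e^{-\tau}\mu_k|F|\qquad\text{for all }k .
\end{equation}
If $\ell=0$, Lemma~\ref{l:clt} shows that the single set $F=\{1,\dots,n\}$ works whenever $\delta<(1-e^{-\tau})\min_k\mu_k$.

If $\ell>0$, choose $\kappa>1$ with $\kappa^4\ell_0<\ell$. We let $t$ tend to infinity along a sequence on which $\eta(t)\log t\ge\kappa^4\ell_0$. Partition $\R$ into the cells $[-t,t]$ and $\pm(\kappa^st,\kappa^{s+1}t]$, $s=0,1,\dots$ Let $U_i$ be the conditional expectation of $\xi_i$ given its cell, and let $V_i=\xi_i-U_i$. These two variables are centered and uncorrelated. The variance $v$ of $U_1$ tends to $0$ as $t\to\infty$, and
\[
v\ge\kappa^{-2}\eta(t)\ge\kappa^2\ell_0/\log t .
\]
Consequently,
\[
p_t:=\P(\sqrt v\,g>z)\ge\P\big(g>2\sqrt{\log t}/\kappa\big)=t^{-2/\kappa^2+o(1)}.
\]
The cells of index $s$ have probability at most $t^{-2}\kappa^{-2s}$, so the Shannon entropy $H_t$ of $U_1$ is $O(t^{-2}\log t)$. For $\delta=t^{-2/\kappa}$, we thus have
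\[
H_t=o(\delta)\qquad\text{and}\qquad\delta=o(p_t).
\]
Moreover, conditionally on $\sqrt v\,g>z$, the variable $\sqrt v\,g$ tends to $z$ in probability as $v\to0$. Hence
\[
\mu_{k,t}:=\P\big(\sqrt v\,g+\sqrt{1-v}\,g'\in I_k\mid\sqrt v\,g>z\big)\longrightarrow\mu_k .
\]

We now fix $t$, as large as we wish, such that $v<1$, $H_t\le\tau\delta/4$ and $\mu_{k,t}-\delta/p_t>e^{-\tau}\mu_k$ for all $k$. We then let $n\to\infty$. Put $F=F(U)=\{j:\ip{\phi_j}U>z\}$. By Lemma~\ref{l:clt}, $|F|/n\to p_t$ and $|F_k|/n\to p_t\mu_{k,t}$ in probability. So~\eqref{good} holds with probability tending to one.

By the law of large numbers for the log-likelihood, with probability tending to one $U$ belongs to the set of its atoms of mass at least $e^{-n\tau\delta/2}$. For large $n$ there are at most $e^{\tau D}$ such atoms. Taking for $\mathcal F_n$ the corresponding sets $F(U)$ proves the claim.

\emph{Step 2: the collection.}
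For each $F\in\mathcal F_n$ with $|F|\ge D$, draw $\lfloor e^{(\rho_0+3\tau)D}\rfloor$ subsets of $F$ of cardinality $D$, uniformly, independently, and independently of $\xi$. This gives a random collection of at most $e^{\rho D}$ sets.

Choose integers $D_k=\nu_kD+O(1)$ with sum $D$, and condition on $\xi$. If $F$ satisfies~\eqref{good}, a subset drawn from $F$ meets every $F_k$ in exactly $D_k$ points with probability
\[
\binom{|F|}D^{-1}\prod_k\binom{|F_k|}{D_k}\ge\frac{D!}{\prod_kD_k!}\prod_k(e^{-\tau}\mu_k)^{D_k}\ge e^{-(\rho_0+2\tau)D}
\]
for large $n$, by Stirling's formula and~\eqref{types}. So, with conditional probability at least $1-\exp(-e^{\tau D}/2)$, one of the subsets does. By~\eqref{types}, such a subset $m$ satisfies $\chi_m^2>qD$ for large $n$.

The random collection therefore succeeds with probability tending to one. By Fubini's theorem, one of its realizations does at least as well.\qed

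\subsection{Proof of Theorem~\ref{t:select}}
(i) Let $K_1=K^{1/3}$ and $Q=Q_{\ell_*}$. We apply Theorem~\ref{t:upper} with $K_1$, and intersect its event with $\{|\xi|_2^2\le K_1n\}$ to form $\Omega$. This preserves $\pi_n\to0$, because the $\xi_i^2$ are uniformly integrable. Under bounded fourth moments it preserves $\pi_n=O(1/n)$, by Chebyshev's inequality. Put
\[
Z=\max_{m\in\M}\big(K_1\chi_m^2-\pen(m)\big)_+ .
\]
On $\Omega$, only the sets with $1\le|m|\le\delta n$ contribute to $Z$. By concavity, \eqref{Qbound} and the bound $1+8\ell_*\le2Q(\rho)$,
\[
Q(\rho+y)\le Q(\rho)+2\sqrt{2Q(\rho)y}+2y\le K_1Q(\rho)+\frac{2K_1y}{K_1-1}.
\]
Hence~\eqref{main}, used with $\Delta_m+x$ in place of $x$, gives
\[
\P\Big[\Big\{K_1\chi_m^2-\pen(m)>\frac{2Kx}{K_1-1}\Big\}\cap\Omega\Big]\le e^{-\Delta_m-x}.
\]
Summing over $m$ and integrating in $x$, we obtain $\E[Z\one_\Omega]\le2K\Sigma/(K_1-1)$.

Now fix $m\in\M$ and write $b_j=\ip{\phi_j}f$ and $y_j=\ip{\phi_j}\xi$. By~\eqref{crit},
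\[
\sum_{j\in m\setminus\hat m}(b_j+y_j)^2+\pen(\hat m)\le\sum_{j\in\hat m\setminus m}(b_j+y_j)^2+\pen(m).
\]
Let $\tau=(K_1-1)/2$. Since $b^2/2-y^2\le(b+y)^2\le(1+1/\tau)b^2+(1+\tau)y^2$, we deduce that
\[
\frac12\sum_{j\in m\setminus\hat m}b_j^2+\tau\chi_{\hat m}^2\le\Big(1+\frac1\tau\Big)\sum_{j\notin m}b_j^2+\chi_m^2+\pen(m)+Z .
\]
For every set $m'$ we have $|f-\hat f_{m'}|_2^2=\sum_{j\notin m'}b_j^2+\chi_{m'}^2$. It follows that, for some $C'(K)$,
\[
|f-\hat f_{\hat m}|_2^2\le C'(K)\big(|f-\hat f_m|_2^2+\pen(m)+Z\big),
\]
and we integrate this inequality over $\Omega$. If the fourth moments are at most $M$, we integrate it over the whole space and use
\[
\E[Z\one_{\Omega^c}]\le K_1\E\big[|\xi|_2^2\one_{\Omega^c}\big]\le K_1\big(n\pi_n+\sqrt{nM\pi_n}\big)=O(1).
\]

(ii) Take $\M=\M_n\cup\{\varnothing\}$, where $\M_n$ is given by Theorem~\ref{t:lower} with $q=\mathfrak p(\rho)$. Put $\Delta_\varnothing=0$ and $\Delta_m=\rho D$ on $\M_n$. Then $\Sigma\le2$, and the model $\varnothing$ shows that $\mathcal R(0)\le2$. The penalty equals $qD$ on $\M_n$. So when $f=0$ and $\max_{m\in\M_n}\chi_m^2>qD$, the set $\hat m$ achieves this maximum, and the loss is $\chi_{\hat m}^2>qD$.\qed

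\subsection{Proofs of Propositions~\ref{p:four} and~\ref{p:crit} and of Corollary~\ref{c:iff}}
\begin{lem}\label{l:trig}
The trigonometric basis satisfies Assumption~\ref{a:basis} with $\Phi=\sqrt2$ and is balanced.
\end{lem}

\begin{proof}
Only the second statement needs a proof. We leave aside the constant vector and, if $3$ divides $n$, the cosine of frequency $n/3$. For any other $\phi_j$, let $X=\sqrt n\,\phi_{j,I}$ with $I$ uniform on $\{1,\dots,n\}$. Then $|X|\le\sqrt2$, $\E X=0$ and $\E X^2=1$, and the triple angle formulas give $\E X^3=0$.

Put $w=\sqrt2|u|$. If $w\ge4$, then $\E e^{uX}\le e^w\le e^{w^2/4}=e^{u^2/2}$. If $w\le4$, we use $\E|uX|^k\le w^k/2$ for $k\ge2$ and get
\[
\E e^{uX}-1-\frac{w^2}4\le\frac12\sum_{k\ge4}\frac{w^k}{k!}\le\frac{w^4}{48}\Big(1+\frac w5+\frac{w^2}{12}\Big)\le\frac{w^4}{32}+\frac{w^6}{384},
\]
because $w/5\le1/2+w^2/24$. Again $\E e^{uX}\le e^{w^2/4}$.
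\end{proof}

For Proposition~\ref{p:four}, let $\PP$ be the set of all centered distributions with variance at most $1$ and fourth moment at most $M$. Then $\ell_*=0$, and the first statement follows from Theorem~\ref{t:select}(i) and~\eqref{Qbound}. For the second one, apply that theorem with the constant $2$ and take $K_0=2/\delta$.

By~\eqref{Qbound} and the inequality $\sqrt{1+8\ell_*}\le1+4\ell_*$,
\[
Q_{\ell_*}(\rho)\le(1+4\ell_*)(1+2\sqrt\rho+2\rho).
\]
So Theorem~\ref{t:select}(i) shows that~\eqref{BM} is valid when $K>1+4\ell_*$. If $K<1+4\ell$, then $K(1+2\sqrt\rho+2\rho)<Q_\ell(\rho)$ for small $\rho>0$, and Theorem~\ref{t:select}(ii) shows that it is not valid. This proves Corollary~\ref{c:iff} and, with Lemma~\ref{l:trig}, the first part of Proposition~\ref{p:crit}.

For the second part, the case $\ell=\infty$ follows from Theorem~\ref{t:select}(ii). Otherwise $A^*=B\psi_\ell(1/B)$. If $A>A^*$, take $K>1$ close to $1$ and $\lambda=K/B$ in the definition of $Q_\ell$. Then
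\[
KQ_\ell(\rho)\le B\psi_\ell(K/B)+B\rho\le A+B\rho,\qquad\forall\rho\ge0,
\]
and Theorem~\ref{t:select}(i) applies. If $A<A^*$, let $\rho>0$ correspond to $\lambda=1/B$ in~\eqref{param}. Then $A+B\rho<A^*+B\rho=Q_\ell(\rho)$, and Theorem~\ref{t:select}(ii) applies.\qed

\begin{thebibliography}{99}

\bibitem{B00} Baraud, Y. (2000). Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields}, 117:467--493.

\bibitem{B10} Baraud, Y. (2010). A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. \emph{Bernoulli}, 16:1064--1085. Statements are numbered as in arXiv:0909.1863.

\bibitem{BM01} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268.

\bibitem{BM07} Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138:33--73.

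\bibitem{Bo} Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 65--70. Springer.

\bibitem{DM} Davis, R. A. and Mikosch, T. (1999). The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.}, 27:522--536.

\bibitem{FL} Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients. \emph{Ann. Statist.}, 8:1244--1251.

\bibitem{HR} Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, pages 163--179. Springer.

\bibitem{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, no.~52.

\bibitem{KR} Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33:1060--1077.

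\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem{LL} Lin, Z. and Liu, W. (2009). On maxima of periodograms of stationary processes. \emph{Ann. Statist.}, 37:2676--2695.

\bibitem{MR} Massart, P. and Rivoirard, V. (2025). Concentration inequalities and cut-off phenomena for penalized model selection within a basic Rademacher framework. arXiv:2504.17559.

\bibitem{Pi} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5. \'Ecole Polytechnique.

\bibitem{RV} Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045.

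\bibitem{Sp} Spokoiny, V. (2013). Sharp deviation bounds for quadratic forms. arXiv:1302.1699.

\bibitem{BP} \emph{A projection criterion for Gaussian phase transitions in basis pursuit}. Preprint, arXiv:2612.44452.

\end{thebibliography}
\end{document}
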